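# Leave-One-Out Information Complexity of Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is trained on $n$ out of $n+1$ examples. How much must its output reveal about which example was left out? This information bounds the generalization gap, and it is known to yield the optimal rate for VC classes on realizable data. We settle the agnostic case. For classes of VC-dimension $d$, proper learning with excess empirical error $\epsilon$ costs
$$\Theta\Big(\frac dn+\frac{d^2}{\epsilon^2n^2}\Big)$$
information, for all $\epsilon$ between $(d/n)\,\mathrm{polylog}(n/d)$ and a constant. Leave-one-out information therefore certifies the optimal agnostic rate $\sqrt{d/n}$, with no logarithmic loss. The agnostic conjecture of Steinke and Zakynthinou on conditional mutual information follows as a corollary.

We also prove a guarantee for each individual example. Every VC class has an optimal-rate learner that credits at most $64d$ examples and is differentially private with respect to the others. This answers a question of Livni, Moran, Nissim and Pabbaraju.

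## 1 Introduction

This paper studies one question:

> *how much does a learner have to depend on a single example?*

Information theory offers a way to measure this. Take $n+1$ examples, delete one at random, and train on the rest. The *leave-one-out information* is the mutual information between the output and the deleted index, given the examples. It was introduced by Haghifam et al. (2022) and Rammal et al. (2022) as a variant of the conditional mutual information (CMI) of Steinke and Zakynthinou (2020a).

A learner with leave-one-out information $I$ has expected generalization gap at most $\sqrt{2I}$. A basic test for such a bound is whether it recovers the optimal rates for VC classes. For realizable data, a sharper inequality is available and the test has been passed.

**Theorem 1 (Haghifam et al., 2022).** *On every distribution realizable by a class of VC-dimension $d$, the losses of the one-inclusion graph learner carry $O(d\log n/n)$ leave-one-out information. The risk of a learner with no training errors is at most this information divided by $\log(n+1)$.*

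The theorem needs zero training error. It also measures only the losses on the $n+1$ examples, and not the output hypothesis.

With noisy labels, the optimal rate $\sqrt{d/n}$ calls for information $O(d/n)$. Empirical risk minimization is far from this. Take a domain with one point, fair random labels and odd $n$. With probability $\Theta(n^{-1/2})$ the $n+1$ labels are tied, and then the minimizer discloses the deleted label. The resulting generalization bound is no better than $n^{-1/4}$.

We show that a different proper learner reaches the target, on every sample and with its whole output revealed:
$$\text{VC-dimension } d\ \Longrightarrow\ \text{error } O\big(\sqrt{d/n}\big)\ \text{with information } O(d/n). \tag{Corollary 5}$$
This is one point on a tradeoff curve that we determine up to constants (Theorem 2). Two further results address questions from the literature.

- Steinke and Zakynthinou (2020b) conjectured that every VC class has a proper learner with excess empirical error $O(\sqrt{d/n})$ and CMI $O(d)$. Our learner has these properties.
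- Livni et al. (2024) studied learners that name the examples they rely on. Their learner names $O(d\log n)$ examples, and they asked whether the dependence on $n$ can be removed. We show that $64d$ examples suffice (Theorem 7).

### Related Work

#### Information Complexity of VC Classes

Steinke and Zakynthinou (2020a) gave an empirical risk minimizer with CMI $O(d\log n)$. To our knowledge, this was the best general bound in the agnostic case. We use their device of breaking ties by a fixed well-ordering.

Haghifam et al. (2021) refuted the realizable conjecture for proper learners. Hanneke and Wang (2026) obtained $O(d)$ for the *evaluated* CMI, which sees only the losses, using an improper learner on realizable data. They also point to the restriction of the leave-one-out approach to consistent learners.

#### Nets and Subsamples

Bassily et al. (2018) and Nachum and Yehudayoff (2018) bound information using a sequence of nets of decreasing radius. They assume a known marginal or a prior on the concept. We also use such a sequence, built from a subsample.

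Running the exponential mechanism (McSherry and Talwar, 2007) on a net obtained from part of the data appears in Alon et al. (2019) and Dagan and Feldman (2020). Blanc (2023) bounds the information that subsampling queries leak. Exponential weights on a tree of nets, with one rate per level, appear in Cesa-Bianchi et al. (2017); see also Asadi and Abbe (2020).

#### Stability and Credit

Feldman and Steinke (2018) average the KL divergence between the runs with and without an example. We take divergences in the opposite direction, with the full sample as the reference.

Credit attribution relaxes stable sample compression. The stable compression conjecture was recently refuted (arXiv:2612.23478), whereas the relaxation turns out to admit linear size. Our credited set is a soft version of the kernel used in proofs of the sunflower lemma (Alweiss et al., 2021).

## 2 Preliminaries

#### Notation

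Logarithms are natural, and $O$, $\Omega$, $\Theta$ hide universal constants. We assume $n\ge d\ge1$ and put
$$N=n/d,\qquad \lambda=\ln(2eN),\qquad L=d\lambda .$$
Inside a divergence, a random variable stands for its law.

#### Learning Theory

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension $d$. A sample $z$ is a sequence of examples $z_i=(x_i,y_i)$ with arbitrary labels. Deleting example $i$ gives $z_{-i}$, and the other examples keep their indices.

Let $\mathrm{err}_z(h)$ be the *number* of mistakes of $h$ on $z$, and let $\mathrm{opt}_z$ be its minimum over $\mathcal H$. A learner $A$ is *proper* if its outputs lie in $\mathcal H$. It has *excess* $\epsilon$ if every sample $z$ of size $n$ satisfies
$$\mathbb E\,\mathrm{err}_z(A(z))\le\mathrm{opt}_z+\epsilon n .$$
Statements about population risk carry the usual measurability assumptions.

For a set $J$ of indices, $\mathrm{dist}_J(h,g)$ counts the $i\in J$ with $h(x_i)\neq g(x_i)$. We omit $J$ when it contains all indices.

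Fix a well-ordering of $\mathcal H$. For each labeling of $(x_i)_{i\in J}$ that $\mathcal H$ realizes, take the first hypothesis realizing it. Call the set of these hypotheses $R(J)$. A hypothesis that is first in its group remains first when the groups are refined. Together with Sauer's lemma, this gives, for samples of size at most $2n$,
$$J\subseteq J'\ \Rightarrow\ R(J)\subseteq R(J'),\qquad\qquad |R(J)|\le e^{L}. \tag{1}$$

We use the packing bound of Haussler (1995). If $0<\rho\le1$ and hypotheses in $\mathcal H$ are pairwise at $\mathrm{dist}_J$ greater than $\rho|J|$, then their number is at most $e(d+1)(2e/\rho)^d$.

#### Information Theory

Write $\chi^2(P\|Q)=\sum_w (P(w)-Q(w))^2/Q(w)$. This divergence is jointly convex. It bounds both $\mathrm{KL}(P\|Q)$ and $\|\sqrt P-\sqrt Q\|_2^2$ from above. Pinsker's inequality states that $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$.

#### Leave-One-Out Complexity

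With $U$ uniform in $[n+1]$, define
$$\mathrm{LOO}(A)=\sup_{z:\,|z|=n+1} I\big(A(z_{-U});U\big).$$

On i.i.d. data, the expected generalization gap equals $\frac{n+1}{n}$ times the expected difference between the loss on $z_U$ and the average loss on all of $z$. That difference would have mean zero if the output were independent of $U$ given $z$. Pinsker's inequality thus gives the bound of Haghifam et al. (2022):
$$\big|\mathbb E[\text{true error}-\text{empirical error}]\big|\le\sqrt{2\,\mathrm{LOO}(A)}. \tag{2}$$

For comparison, fix $n$ pairs of examples, and let a uniform $S\in\{0,1\}^n$ select a sample $z^S$ with one example from each pair. Then $\mathrm{CMI}(A)$ is the supremum of $I(A(z^S);S)$ over the choice of pairs.

## 3 The Leave-One-Out Game

The problem can be phrased as a game.

- A class $\mathcal H$, a size $n$ and a tolerance $\epsilon$ are given.
- The first player chooses a proper learner $A$ with excess $\epsilon$.
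- The second player sees $A$ and chooses a sample $z$ of size $n+1$.
- The first player pays $I(A(z_{-U});U)$.

**Theorem 2.** *Let $33\lambda^4/N\le\epsilon\le1/16$. The supremum of the value of the game over classes of VC-dimension $d$ is*
$$\Theta\Big(\frac dn+\frac{d^2}{\epsilon^2n^2}\Big).$$

The two terms have different sources. The first is the cost of naming a hypothesis, and it persists at constant error. The second is the cost of resolving near ties. Both lower bounds are proved in Section 7.

The upper bound follows from a statement about deletions.

**Theorem 3.** *Let $\lambda^4/N\le\epsilon\le1$. Every class of VC-dimension $d$ has a proper learner $A$ such that every sample $z$ of size at most $n+1$ satisfies*
$$\mathbb E\,\mathrm{err}_z(A(z))\le \mathrm{opt}_z+33\epsilon n
\qquad\text{and}\qquad
\sum_i\chi^2\big(A(z_{-i})\,\|\,A(z)\big)=O\Big(d+\frac{d^2}{\epsilon^2n}\Big).$$

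Indeed, $I(A(z_{-U});U)$ is at most the average over $i$ of $\mathrm{KL}(A(z_{-i})\|A(z))$. Theorem 3 with $\epsilon/33$ therefore gives the upper bound in Theorem 2.

The learner constructs its candidates from a small marked subsample. It depends heavily on the marked examples, and there are many more than $d$ of them. The next lemma shows that this costs little when the marks are random and hidden.

**Lemma 4.** *Let $B(z,J)$ be a randomized procedure that receives a sample and a set of marked indices. Let $A(z)=B(z,J)$, where each index is marked independently with probability $p\le1/2$. Fix $z$. Suppose that the outputs of $B(z,J)$, over all $J$, lie in a set of size $M$, and that*
$$\mathbb E_J\sum_{i\notin J}\chi^2\big(B(z_{-i},J)\,\|\,B(z,J)\big)\le\kappa .$$
*Then*
$$\sum_i\chi^2\big(A(z_{-i})\,\|\,A(z)\big)\le 8\kappa+\frac{32\ln M}{\ln(1/p)} .$$

Section 4 proves the lemma, and Section 5 constructs $B$.

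**Remark.** By (1) we can take $\ln M=d\ln(2eN)$. When $p$ is a negative power of $N$, the denominator cancels the logarithm from Sauer's lemma.

**Corollary 5.** *Every class of VC-dimension $d$ has a proper learner $A$ with excess $O(\sqrt{d/n})$ and*
$$\mathrm{LOO}(A)=O(d/n),\qquad \mathrm{CMI}(A)=O(d).$$
*In particular, (2) certifies expected excess risk $O(\sqrt{d/n})$ on every distribution.*

*Proof.* If $\lambda^4>\sqrt N$, then $N$ is bounded by a constant and a fixed output suffices. Otherwise apply Theorem 3 with $\epsilon=N^{-1/2}$. Its sum of divergences is at most some $\Delta=O(d)$, which gives the bound on $\mathrm{LOO}$.

For the CMI, let $P_S$ be the law of $A(z^S)$, and let $S^i$ be $S$ with bit $i$ flipped. The log-Sobolev inequality on the cube (Gross, 1975) states that
$$\mathbb E[f^2\ln f^2]-\mathbb E f^2\ln\mathbb E f^2\le\tfrac12\sum_i\mathbb E\,(f(S)-f(S^i))^2 .$$
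Apply it to $f(S)=\sqrt{P_S(w)}$ and sum over $w$:
$$I(A(z^S);S)\le\tfrac12\sum_i\mathbb E\big\|\sqrt{P_S}-\sqrt{P_{S^i}}\big\|_2^2 .$$
The samples $z^S$ and $z^{S^i}$ coincide after deleting $i$. The $i$-th squared distance is therefore at most
$$2\chi^2\big(A(z^S_{-i})\,\|\,P_S\big)+2\chi^2\big(A(z^{S^i}_{-i})\,\|\,P_{S^i}\big).$$
Since $S^i$ is uniform, $I(A(z^S);S)\le2\Delta$. ∎

### Credit

The guarantees above are averages over the deleted example. One may want a guarantee for every example, apart from a few that the learner acknowledges.

**Definition 6 (Livni et al., 2024).** A *crediting learner* outputs a hypothesis and a subset $K$ of its examples. It is a $(\gamma,\delta)$-*counterfactual credit attributor* if the following holds for every input $z$ and every $i$ with $\Pr[i\notin K]>0$. Let $P$ be the output law on $z$ conditioned on $i\notin K$, and let $P'$ be the output law on $z_{-i}$. Then every event $E$ satisfies
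$$P(E)\le e^\gamma P'(E)+\delta\qquad\text{and}\qquad P'(E)\le e^\gamma P(E)+\delta .$$

**Theorem 7.** *There is a constant $C$ with the following property. Let $\gamma,\delta\in(0,1)$ and $n\ge d\,(C\ln(2/\delta)/\gamma)^8$. Every class of VC-dimension $d$ has a proper $(\gamma,\delta)$-counterfactual credit attributor on samples of size at most $n$. It always credits at most $64d$ examples, and its hypothesis $h$ satisfies*
$$\mathbb E\,\mathrm{err}_z(h)\le\mathrm{opt}_z+\sqrt{dn}.$$

The proof is in Section 6. By uniform convergence, the excess risk on $n$ i.i.d. examples is $O(\sqrt{d/n})$. The number of credits does not depend on $\gamma$ or $\delta$. Section 7 shows that its order is optimal for proper learners when $\delta\le d/(4n)$.

## 4 Hiding the Subsample

We need a form of Pinsker's inequality for biased coins. It is known (Ordentlich and Weinberger, 2005), and we include a short proof. Write $\mathrm{kl}(q\|p)$ for the divergence between two Bernoulli laws.

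**Lemma 8.** *For $p\le1/2$ and $q\in[0,1]$, we have $\mathrm{kl}(q\|p)\ge\frac14\ln(1/p)\,(q-p)^2$.*

*Proof.* Put $\ell=\ln(1/p)$. Suppose first that $q\le e\sqrt p$. Between $p$ and $q$, the second derivative of $\mathrm{kl}(\cdot\|p)$ is at least $1/(e\sqrt p)=e^{\ell/2-1}\ge\ell/2$. Taylor's theorem gives the claim.

If $q>e\sqrt p$, then
$$\mathrm{kl}(q\|p)\ge q\ln(q/p)+p-q\ge q\ell/2\ge(q-p)^2\ell/2 .\qquad∎$$

*Proof of Lemma 4.* Let $W=B(z,J)$ have law $P$. Let $Q_i$ be its law conditioned on $i\notin J$, and let $P_i$ be the law of $A(z_{-i})$. Since $Q_i\le2P$ pointwise,
$$\chi^2(P_i\|P)\le4\chi^2(P_i\|Q_i)+2\chi^2(Q_i\|P). \tag{3}$$

The law $P_i$ is that of $B(z_{-i},J)$ conditioned on $i\notin J$. Joint convexity and $\Pr[i\notin J]\ge1/2$ give
$$\sum_i\chi^2(P_i\|Q_i)\le2\kappa .$$

For the other term, put $q_i(w)=\Pr[i\in J\mid W=w]$. Bayes' rule gives $Q_i(w)/P(w)=(1-q_i(w))/(1-p)$. By Lemma 8,
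$$\chi^2(Q_i\|P)=\frac{\mathbb E\,(q_i(W)-p)^2}{(1-p)^2}\le\frac{16}{\ln(1/p)}\,\mathbb E\,\mathrm{kl}(q_i(W)\|p)=\frac{16}{\ln(1/p)}\,I(W;\mathbf 1_{i\in J}).$$
The marks are independent, so
$$\sum_iI(W;\mathbf 1_{i\in J})\le I(W;J)\le\ln M .$$
Summing (3) over $i$ completes the proof. ∎

## 5 Learning on a Tree of Nets

Ordinary exponential weights over $R(J)$ would lose a logarithmic factor, through the number of candidates. We choose the hypothesis in stages. Later stages use higher rates, but they compare hypotheses that differ on few examples.

Consider a finite rooted tree with all leaves at depth $r$. Each node carries a hypothesis. Fix positive rates with $\beta_1+\dots+\beta_r\le1$. Given a sample $z$, set $V(w)=-\mathrm{err}_z(w)$ at each leaf. At a node $v$ of depth $j-1$, set
$$V(v)=\frac1{\beta_j}\ln\sum_{c\text{ child of }v}e^{\beta_jV(c)} .$$
The *walk* starts at the root and moves from $v$ to its child $c$ with probability $e^{\beta_j(V(c)-V(v))}$. Let $G(z)$ be the leaf it reaches.

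**Lemma 9.** *Suppose that nodes of depth $j-1$ have at most $b_j$ children. Suppose also that each leaf is within distance $D_j$, on $z$, of its ancestor at depth $j$. Then*
$$\mathbb E\,\mathrm{err}_z(G(z))\le\min_{\text{leaves }w}\mathrm{err}_z(w)+\sum_{j=1}^r\frac{\ln b_j}{\beta_j}
\qquad\text{and}\qquad
\sum_i\chi^2\big(G(z_{-i})\|G(z)\big)\le e^2\sum_{j=1}^r\beta_j^2D_{j-1}.$$

*Proof.* The value of the root is at least the value of every leaf. In step $j$, the expected decrease of $V$ equals the entropy of the step divided by $\beta_j$. This proves the first inequality.

For the second, fix $i$ and let $\ell(h)=\mathbf 1[h(x_i)\ne y_i]$. For $t\in[0,1]$, use the leaf values $V_t(w)=-\mathrm{err}_z(w)+t\ell(w)$. Let $G_t$ be the resulting law of the leaf, with expectation $\mathbb E_t$. Then $G_0$ corresponds to $z$ and $G_1$ to $z_{-i}$.

Denote the path of the walk by $W_0,\dots,W_r=W$, and put $\mu_j=\mathbb E_t[\ell(W)\mid W_j]$. Differentiating the recursion from the leaves upward gives $\frac{d}{dt}V_t(W_j)=\mu_j$. Hence
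$$\sigma_t(W):=\frac{d}{dt}\ln G_t(W)=\sum_j\beta_j(\mu_j-\mu_{j-1}).$$
In particular $|\sigma_t|\le1$, so $G_t\le eG_0$ pointwise.

The sequence $\mu_j$ is a martingale that ends at $\ell(W)$. Also, $\mu_{j-1}$ is the best mean-square predictor of $\ell(W)$ from $W_{j-1}$. Therefore
$$\mathbb E_t\sigma_t^2=\sum_j\beta_j^2\,\mathbb E_t(\mu_j-\mu_{j-1})^2\le\sum_j\beta_j^2\,\mathbb E_t\big(\ell(W)-\ell(W_{j-1})\big)^2\le e\sum_j\beta_j^2\Pr\nolimits_0\big[W(x_i)\ne W_{j-1}(x_i)\big].$$
Since $G_1-G_0=\int_0^1G_t\sigma_t\,dt$, the Cauchy–Schwarz inequality gives
$$\chi^2(G_1\|G_0)\le\int_0^1\sum_w\frac{G_t(w)^2\sigma_t(w)^2}{G_0(w)}\,dt\le e\int_0^1\mathbb E_t\sigma_t^2\,dt .$$
The law $G_0$ does not depend on $i$. Summing over $i$ thus turns the probabilities into $\mathbb E_0\,\mathrm{dist}(W,W_{j-1})\le D_{j-1}$. ∎

*Proof of Theorem 3.* Let $r\ge0$ be the least integer with $16^{-r}\le\epsilon$, and set
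$$p=\max\Big\{N^{-1/4},\ \frac{3\lambda}{\epsilon N}\Big\},\qquad \beta_j=\frac{j^3}{\epsilon N}.$$
The assumption $\lambda^4\le\epsilon N\le N$ forces $N\ge16$ and $p\le1/2$. Since $r\le\lambda$, we also have $\sum_{j\le r}\beta_j\le\lambda^4/(\epsilon N)\le1$.

**The learner.** Mark each index with probability $p$, obtaining $J$. Choose nested sets $F_0\subseteq\dots\subseteq F_r\subseteq R(J)$, where $F_j$ is maximal subject to pairwise $\mathrm{dist}_J$ greater than $16^{-j}|J|$. The set $F_0$ is a singleton. Haussler's bound gives $\ln|F_j|\le7dj$ for $j\ge1$.

Place $F_j$ at depth $j$ of a tree. The parent of $h\in F_j$ is a nearest element of $F_{j-1}$ in $\mathrm{dist}_J$. Make all choices by a fixed rule that sees only the marked examples. Let $B(z,J)$ be the output of the walk on this tree, with mistakes counted on all of $z$.

**The subsample preserves distances.** Call $J$ *faithful* if $|J|\le4pn$ and
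$$\mathrm{dist}(h,g)\le\tfrac2p\,\mathrm{dist}_J(h,g)+11\epsilon n\qquad\text{for all }h,g\in\mathcal H .$$
Note that $p\epsilon n\ge3L$. By Chernoff's bound, a pair at distance greater than $11\epsilon n$ violates the inequality with probability at most $e^{-11p\epsilon n/8}\le e^{-4L}$. There are at most $e^{2L}$ pairs of labelings. Also $\Pr[|J|>4pn]\le e^{-2pn/3}\le e^{-2L}$. So $J$ is unfaithful with probability at most $2e^{-2L}\le N^{-2}$.

For faithful $J$,
$$\mathrm{dist}_J(h,g)\le\rho|J|\quad\Longrightarrow\quad\mathrm{dist}(h,g)\le(8\rho+11\epsilon)n. \tag{4}$$

**Error.** By maximality of $F_r$, an optimal hypothesis is within $\mathrm{dist}_J$ at most $\epsilon|J|$ of some leaf. For faithful $J$, that leaf makes at most $\mathrm{opt}_z+19\epsilon n$ mistakes, by (4). By Lemma 9, the walk adds at most
$$\sum_j\frac{7dj}{\beta_j}=7\epsilon n\sum_jj^{-2}\le12\epsilon n .$$
Unfaithful sets add at most $2n/N^2\le2\epsilon n$. The total is $33\epsilon n$.

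**Unmarked examples.** Deleting $i\notin J$ does not change the tree. Summing along a path, a leaf is within $\mathrm{dist}_J$ at most $2\cdot16^{-j}|J|$ of its ancestor at depth $j$. For $j<r$ we have $\epsilon<16^{-j}$. For faithful $J$, (4) therefore allows $D_j=27\cdot16^{-j}n$, and Lemma 9 bounds the sum of divergences by
$$\frac{27e^2n}{(\epsilon N)^2}\sum_{j\ge1}j^6\,16^{1-j}=O\Big(\frac{d^2}{\epsilon^2n}\Big).$$
For unfaithful $J$, take $D_j=2n$. The sum is then at most $2e^2n$, which contributes $O(n/N^2)=O(d)$ in expectation. Lemma 4 thus applies with $\kappa=O(d+d^2/(\epsilon^2n))$.

**Marked examples.** By (1), all outputs of $B(z,\cdot)$ lie in one set of size at most $e^L$. It remains to bound $L/\ln(1/p)$. If $p=N^{-1/4}$, this is $O(d)$. Otherwise $\epsilon<3\lambda N^{-3/4}$, so
$$\frac{d^2}{\epsilon^2n}>\frac{d\sqrt N}{9\lambda^2}=\Omega(L).$$
In both cases, Lemma 4 gives the stated bound. ∎

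### Other Losses

The proof can be run on the loss vectors of the hypotheses in place of their labelings. Theorem 3 and Corollary 5 therefore hold for every $\{0,1\}$-valued loss class of VC-dimension $d$.

Corollary 5 also extends to $[0,1]$-valued loss classes of pseudo-dimension $d$. Attach an independent uniform $u_i\in[0,1]$ to each example, and learn with the binary loss $\mathbf 1[\mathrm{loss}(h,z_i)>u_i]$. Averaging over the $u_i$ does not increase the divergences. The empirical losses change by $O(\sqrt{d/n})$ in expectation, uniformly in $h$, by the usual VC bound.

## 6 The Crediting Learner

A hypothesis may belong to $R(J)$ only when certain examples are marked, and those examples must be credited. We give each pair $(h,K)$ a weight that grows sharply when such an example is added to $K$, and shrinks sharply when an irrelevant one is added.

*Proof of Theorem 7.* Set
$$p=N^{-1/4},\quad b=N^{1/8},\quad k=64d,\quad s=65+\lceil\ln(1/\delta)\rceil,\quad\tau=\gamma/4,\quad\eta=\tau p .$$
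For $C$ large enough, we have $N\ge64$, $b\ge2es$ and $N\tau\ge1$.

**The learner.** For a set $T$ of indices, let $J$ contain each element of $T$ independently with probability $p$. Define
$$a_T(h,K)=b^{|K|}\,\Pr\big[h\in R(J)\text{ and }K\subseteq J\big].$$
The learner draws $T$ by keeping each index with probability $\tau$. It then outputs a pair $(h,K)$ with $|K|\le k$, with probability proportional to the weight
$$a_T(h,K)^s\,e^{-\eta(\mathrm{err}_z(h)-\mathrm{opt}_z)} .$$
Let $Z_T$ be the total weight, and let $Q_T$ be the output law given $T$. The first hypothesis of $\mathcal H$ always lies in $R(J)$, so $Z_T>0$.

We have $a_T(h,K)\le(bp)^{|K|}=N^{-|K|/8}$. By (1), at most $e^L(en/k)^k\le e^{65L}$ pairs have positive weight.

**The total weight.** Fix an optimal $h^*$. Call $h$ *close* if $\mathrm{dist}(h,h^*)\le(2L+s)/\eta$. Over both rounds of sampling, each index enters $J$ with probability $\eta$. Some member of $R(J)$ agrees with $h^*$ on $J$. By a union bound over labelings, it fails to be close with probability at most $e^Le^{-(2L+s)}$.

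Call $T$ *good* if, given $T$, the set $R(J)$ contains a close hypothesis with probability at least $1/2$. Markov's inequality gives
$$\Pr[T\text{ is not good}]\le2e^{-L-s}\le e^{-s}/N. \tag{5}$$
For good $T$, (1) implies that some close $h$ has $a_T(h,\emptyset)\ge e^{-L}/2$. Hence
$$Z_T\ge(e^{-L}/2)^s\,e^{-2L-s}\ge e^{-3sL}.$$
Since $N^{-k/8}=N^{-8d}\le e^{-4L}$, every good $T$ also satisfies
$$Q_T(|K|=k)\le e^{65L-4sL+3sL}\le\delta. \tag{6}$$

**Error.** For good $T$, the probability that $\eta(\mathrm{err}_z(h)-\mathrm{opt}_z)\ge u$ is at most $e^{65L+3sL-u}\le e^{4sL-u}$. Integrating over $u$ and using (5),
$$\frac{\mathbb E\,\mathrm{err}_z(h)-\mathrm{opt}_z}{n}\le\frac{5sL}{\eta n}+\frac1N=\frac{20s\lambda}{\gamma N^{3/4}}+\frac1N .$$
Here $\lambda=O(N^{1/8})$ and $s/\gamma=O(N^{1/8}/C)$. The right side is thus at most $N^{-1/2}$ for large $C$.

**Adding one index to $T$.** Fix $i$ and a set $T\not\ni i$, and write $T'=T\cup\{i\}$. By (1), $a_T\le a_{T'}$ pointwise, so $Z_T\le Z_{T'}$. For $i\notin K$, splitting on whether $i\in J$ gives
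$$a_{T'}(h,K)=(1-p)\,a_T(h,K)+\tfrac1b\,a_{T'}(h,K\cup\{i\}). \tag{7}$$
Call such a pair *exposed* if $a_{T'}(h,K\cup\{i\})>e\,a_{T'}(h,K)$.

If the pair is not exposed, (7) gives $a_T(h,K)\ge(1-e/b)\,a_{T'}(h,K)$. As $(1-e/b)^s\ge1/2$, it follows that
$$Q_{T'}(h,K)\le2Q_T(h,K).$$

On exposed pairs with $|K|<k$, adding $i$ to $K$ is injective and multiplies the weight by at least $e^s$. These pairs therefore have total $Q_{T'}$-probability at most $e^{-s}\le\delta$.

Pairs with $|K|=k$ are covered by (6) when $T'$ is good. By (5), conditioned on containing $i$, the set drawn by the learner fails to be good with probability at most $e^{-s}/(N\tau)\le\delta$.

**Privacy.** Now let $T$ be a $\tau$-random subset of the indices other than $i$. For an event $E$, put
$$X=\mathbb E\,Q_T(E),\qquad Y=\mathbb E\,Q_{T'}\big(E\cap\{i\notin K\}\big).$$
We have shown that $Y\le2X+3\delta$. On input $z$, the probability of $E\cap\{i\notin K\}$ is $(1-\tau)X+\tau Y$. Moreover $1-\tau\le\Pr[i\notin K]\le1$. So the conditional law $P$ of Definition 6 satisfies
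$$(1-\tau)X\le P(E)\le\frac{(1+\tau)X+3\tau\delta}{1-\tau}.$$
Since $\tau\le1/4$, this gives $e^{-3\tau}X\le P(E)\le e^{3\tau}X+\delta$.

On input $z_{-i}$, the set $T$ has the same law and $a_T$ is unchanged. The mistake counts drop by $0$ or $1$. Hence $e^{-\eta}X\le P'(E)\le e^\eta X$. Finally, $3\tau+\eta\le\gamma$. ∎

## 7 Lower Bounds

The second term in Theorem 2 is unavoidable for every class, even for improper learners.

**Proposition 10.** *Let $d/n\le\epsilon\le\frac1{30}\sqrt{d/n}$. For every class of VC-dimension $d$, every learner $A$ with excess $\epsilon$ has $\mathrm{LOO}(A)=\Omega(d^2/(\epsilon^2n^2))$.*

*Proof.* Permuting the input at random does not increase $\mathrm{LOO}(A)$ or the excess. We may therefore assume that $A$ ignores the order. Fix $d$ shattered points. They give $2d$ labeled examples, which we call *types*.

Choose an integer $k$ between $400(\epsilon n)^2/d$ and $403(\epsilon n)^2/d$ such that $2d$ divides $n-k$. Then $400d\le k\le n/2$. Let $z$ consist of $(n-k)/(2d)$ copies of every type, followed by a *random part* of $k+1$ independent uniform types. Every hypothesis errs on exactly half of the fixed part.

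Train on all examples but the last. The expected loss on the last example is $1/2$. Let $T_j$ be the sum of the labels, written as $\pm1$, of the random training examples at the $j$-th point. Then $\mathbb ET_j^2=k/d$ and $\mathbb ET_j^4\le4(k/d)^2$. Hölder's inequality gives $\mathbb E|T_j|\ge\frac12\sqrt{k/d}$. So the expected number of mistakes on the $k$ random training examples is at most
$$\frac k2-\frac12\sum_j\mathbb E|T_j|+\epsilon n\le\frac k2-\frac{\sqrt{kd}}5 .$$
The expected gap $\Gamma$ between the test loss and the average loss on these $k$ examples is thus at least $\frac15\sqrt{d/k}$.

We now bound $\Gamma$ from above. Given $z$, let $P_a$ be the output law after deleting an example of type $a$. Let $f_a\ge1/(8d)$ be the frequency of $a$ in $z$, and let $g_a$ be its frequency in the random part. With $Q=\sum_af_aP_a$, we have
$$\sum_af_a\,\mathrm{KL}(P_a\|Q)\le\mathrm{LOO}(A).$$

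By exchangeability, we may delete a uniform example of the random part. Then $\Gamma$ is $\frac{k+1}k$ times the expected difference between the loss on that example and the average loss on the random part. This difference lies in $[-1,1]$, and it has mean zero if the output is drawn from $Q$. By the Cauchy–Schwarz and Pinsker inequalities,
$$\Gamma\le2\,\mathbb E\sum_ag_a\|P_a-Q\|_1\le2\Big(8d\,\mathbb E\sum_ag_a^2\Big)^{1/2}\sqrt{2\,\mathrm{LOO}(A)}\le8\sqrt{\mathrm{LOO}(A)} .$$
The last step uses $\mathbb E\sum_ag_a^2\le\frac1{2d}+\frac1{k+1}\le\frac1d$. Hence $\mathrm{LOO}(A)\ge d/(1600k)$. ∎

For the first term we use $d$ independent thresholds. The domain is $[d]\times\mathbb N$, and the hypotheses are $h_\theta(j,x)=\mathbf 1[x\ge\theta_j]$ for $\theta\in\mathbb N^d$. The use of Ramsey's theorem follows the lower bounds for thresholds of Bun et al. (2015) and Livni and Moran (2020).

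**Proposition 11.** *Let $n\ge16d$, and let $A$ be a proper learner for this class with excess $1/16$. Then $\mathrm{LOO}(A)\ge d/(4(n+1))$. If $A$ is a $(\gamma,\delta)$-counterfactual credit attributor with $\delta\le d/(4n)$, then on some sample it credits at least $d/4$ examples in expectation.*

*Proof.* Let $m\in\{n,n+1\}$ and $\xi>0$. Divide $[m]$ into $d$ consecutive blocks. Label each block with zeros followed by ones, using at least $\lfloor m/(2d)\rfloor\ge m/(4d)$ of each. Let $j(i)$ be the block of $i$, and let $y_i$ be its label.

Color each set $\{c_1<\dots<c_{m+1}\}\subset\mathbb N$ with $m$ bits. To define bit $i$, remove $c_i$ and $c_{i+1}$. Assign the remaining numbers, in order, to the indices $[m]\setminus\{i\}$, with the blocks and labels above. Bit $i$ is $1$ if, on this sample, $A$ outputs $\theta_{j(i)}\in(c_i,c_{i+1}]$ with probability greater than $\xi$.

Ramsey's theorem gives an infinite homogeneous set $a_1<a_2<\cdots$. All bits of its color are $0$. Otherwise, choose a sample that leaves more than $1+1/\xi$ elements of the set in the relevant gap. Consecutive pairs of these elements would give more than $1/\xi$ disjoint events, each of probability greater than $\xi$.

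Let $z_i=((j(i),a_{2i}),y_i)$, and define
$$S(\theta)=\{i:\ \theta_{j(i)}\in(a_{2i-1},a_{2i+1}]\}.$$
On input $z_{-i}$, the event $i\in S(\theta)$ has probability at most $\xi$. If $S(\theta)$ misses a block, then $h_\theta$ is constant on that block. Therefore
$$|S(\theta)|\ge d-\frac{4d}m\,\mathrm{err}_z(h_\theta). \tag{8}$$

For the first claim, take $m=n+1$ and run $A$ on $z_{-U}$. The expected number of mistakes on $z$ is at most $n/16+1$, so $\mathbb E|S(\theta)|\ge d/2$. The event $U\in S(\theta)$ has probability at most $\xi$. With an independent copy of $U$, it has probability at least $d/(2m)$. The Donsker–Varadhan inequality, applied to minus the indicator of this event, gives
$$I(\theta;U)\ge-\xi+(1-e^{-1})\frac d{2m}.$$
This is at least $d/(4m)$ for small $\xi$.

For the second claim, take $m=n$ and run $A$ on $z$. By (8), $\mathbb E|S(\theta)|\ge3d/4$. Definition 6 gives $\Pr[i\in S(\theta),\,i\notin K]\le e^\gamma\xi+\delta$ for every $i$. Hence
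$$\mathbb E|K|\ge\tfrac34d-n(e^\gamma\xi+\delta)\ge d/4$$
for small $\xi$. ∎

If $\epsilon>\frac1{30}\sqrt{d/n}$, the second term of Theorem 2 is $O(d/n)$. The two propositions therefore complete the proof of that theorem.

## 8 Discussion

Earlier information bounds for agnostic learning lose a logarithm by counting the labelings of the sample. That count enters twice, in naming a hypothesis and in choosing among the candidates. A hidden subsample removes the first loss, and a tree of nets removes the second.

Several questions remain.

1. Theorem 2 does not cover excess below $(d/n)\log^4(n/d)$.
2. We do not settle whether an improper learner can have CMI $O(d)$ and empirical error $O(d/n)$ on realizable data.
3. Theorem 7 needs $\delta>0$, and its learner differs from that of Theorem 3. We do not know whether $\delta=0$ is possible, or whether one learner can have both guarantees.
4. Both learners enumerate up to $(2en/d)^d$ hypotheses. It would be useful to obtain the same guarantees from a few calls to an empirical risk minimizer.
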